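# Blind OPR: Throughput and Delay Optimality for Affinity Scheduling with Bounded Arrivals and Bounded Mean Residual Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In affinity scheduling, $M$ servers process tasks of $N$ types, and the service time distribution depends on both the type and the server. Blind GB-PANDAS aims at throughput optimality without knowing any rates, and later blind algorithms attain the optimal order of delay in heavy traffic. This paper shows that blindness need not cost anything in long-run mean delay. We assume slotted time, non-preemptive service, bounded i.i.d. arrivals that vanish with positive probability, and independent service times with bounded mean residual life. The proposed algorithm, Blind OPR, knows only $N$ and $M$. For every positive arrival rate vector in the capacity region, its time-average number of tasks converges, almost surely and in mean, to the minimum over all policies that know the distributions and use the same queueing structure. Its expected excess total delay over $T$ slots is $O(M\sqrt{NT}\log^7T)$ plus a system-dependent constant, and the order $\sqrt T$ cannot be improved in the worst case. The constant may be large, and the planning step grows exponentially with the size of the system.

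## 1 Introduction

An affinity load balancer assigns tasks to servers whose speed depends on the task type. It has two goals: to keep the queues stable whenever this is possible (throughput optimality), and to minimize the mean task completion time (delay optimality). When all rates are known, policies built on fluid model planning approach the second goal in heavy traffic under resource pooling conditions [2], [3]. Max-Weight [4], the generalized c-$\mu$-rule [5] and Balanced-PANDAS [6] dispense with the arrival rates. They still need the service rates, and their optimality properties beyond stability also concern heavy traffic.

Yekkehkhany and Nagi [1] introduced Blind GB-PANDAS, which learns the service rates. Their main theorem asserts throughput optimality for bounded arrivals and bounded service times. They describe delay optimality as open even when only the arrival rates are unknown. Yang, Srikant and Ying [7] later obtained a long-run mean backlog of $O(1/\varepsilon)$ at distance $\varepsilon$ from capacity, and Freund, Lykouris and Weng [8] bounded the transient cost of learning by $\widetilde O(1/\varepsilon)$. These results give the right order of delay, but not the minimum delay.

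This paper proposes Blind OPR (Optimistic Planning with Recovery) and strengthens the theorem of [1] in three ways. The assumptions are those of Section 2, and stability is understood in the time-average sense of [7].

- **Exact delay optimality.** At every load in the capacity region, Blind OPR has the same long-run mean backlog as the best policy that knows all distributions and uses the same queueing structure. No heavy-traffic limit or pooling condition is needed.
- **Optimal learning rate.** The expected excess total delay over $T$ slots is $\widetilde O(\sqrt T)$. Every blind policy incurs order $\sqrt T$ on some system in a fixed class.
- **Unbounded service times.** Bounded support is relaxed to bounded mean residual life.

Two obstacles separate this problem from learning in a finite Markov decision process. No stabilizing policy is given, and the optimal policy is an unknown rule on an infinite state space. We prove that the optimal relative value function changes by at most a multiple of the backlog in one slot. It follows that, at time $t$, planning can be confined to about $\log^2t$ tasks with summable error. A blind recovery routine handles the remaining states, and the planner is charged for each call to it.

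Section 2 gives the model and Section 3 the algorithm. Section 4 states the lemmas and proves the main theorem, and Section 5 proves the lower bound. Related work and conclusions follow in Sections 6 and 7. The lemmas are proved in the Appendix.

## 2 System Model

There are $M$ servers and $N$ task types, and slots are indexed by $t=0,1,\dots$. A server processes one task at a time, without preemption.

**Service time distribution:** A type-$i$ task takes $S_{i,m}\in\{1,2,\dots\}$ slots on server $m$, with mean $1/\mu_{i,m}$. Service times are independent of each other and of the arrivals, and they are not revealed in advance. For some integer $\bar s$,

$$P(S_{i,m}>u+\bar s)\le\tfrac12P(S_{i,m}>u)\qquad\text{for all }i,\ m,\ u\ge0.\tag{1}$$

Such an $\bar s$ exists exactly when $E[S_{i,m}-u\mid S_{i,m}>u]$ is bounded in $u$. Bounded, geometric and discrete phase-type distributions all qualify.

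**Task arrival:** At the beginning of slot $t\ge1$, $A_i(t)$ tasks of type $i$ arrive. The vectors $A(t)$ are i.i.d., and

$$\sum_iA_i(t)\le\bar a,\qquad P(A(t)=0)\ge p_0>0,\qquad\lambda_i=E A_i(t)\ge\underline\lambda>0.\tag{2}$$

### 2.1 Queueing Structures

All results hold for each of the following structures.

- *Immediate routing*, as in [1]. Each server has one sub-queue per type. A task must be routed to a server, irrevocably, in the slot of its arrival.
- *Central queues*, as in Max-Weight. There is one queue per type, and a free server may start any waiting task.

The state $X(t)$ is read after the arrivals of slot $t$ and before its decisions. It lists the number of waiting tasks in each queue. Under immediate routing, the unrouted new tasks form $N$ additional queues. For each busy server, the state also lists the type in service and its *age*, the number of slots of service already received.

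Write $|x|$ for the number of tasks in state $x$, waiting or in service. The empty state is $0$, and $X(0)=0$. A state is *possible* if each age $u$ satisfies $P(S_{i,m}>u)>0$ and, under immediate routing, at most $\bar a$ tasks are unrouted.

An action $a$ makes the required routing decisions and starts tasks, at age $0$, on some free servers. Idling is allowed. Each task in service then finishes at the end of the slot with probability

$$p_{i,m,u}=P(S_{i,m}=u+1\mid S_{i,m}>u).$$

Let $P_ag(x)$ be the expected value of $g$ at the next state. Each state has finitely many actions and successors.

A policy may be randomized and may use the whole history. An *informed* policy may also use the distributions. A *blind* policy knows only $N$, $M$ and the queueing structure.

### 2.2 Capacity Region and Optimal Delay

For a row-stochastic $N\times M$ routing matrix $r$, the load of server $m$ is $\rho_m(r)=\sum_i\lambda_ir_{i,m}/\mu_{i,m}$. The capacity region $\Lambda$ of [1] consists of the vectors $\lambda$ for which

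$$\min_r\max_m\rho_m(r)\le1-\varepsilon\quad\text{for some }\varepsilon>0.\tag{3}$$

**Definition 1.** The optimal mean backlog, and the regret of a policy, are

$$J^*=\inf_{\text{informed policies}}\ \limsup_{T\to\infty}\frac1T\,E\sum_{t<T}|X(t)|,\qquad R(T)=\sum_{t<T}|X(t)|-TJ^*.$$

A policy is *throughput-optimal* if its limit superior above is finite whenever (1)–(3) hold. It is *delay-optimal* if that limit superior always equals $J^*$.

The sum $\sum_{t<T}|X(t)|$ is the total time that tasks spend in the system before slot $T$. The optimal mean time per task is therefore $J^*/\sum_i\lambda_i$.

Throughout, $c$, $C$ and numbered constants are positive and depend only on $N,M,\bar s,\bar a,p_0,\underline\lambda,\varepsilon$. The values of $c$ and $C$ may change between occurrences. The algorithm uses none of them.

## 3 The Blind OPR Algorithm

The *level* of slot $t$ is $k_t=\lceil\log_2(t+2)\rceil$. Let $\mathcal X_k$ be the finite set of states, possible or not, with at most $k^2$ tasks and all ages below $k^2$.

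Observations are stored in *cells*. Cell $(i,m,u)$ is used when server $m$ works on a type-$i$ task of age $u$, and it records whether the task finishes in that slot. One further cell is used in every slot and records the next arrival vector. At level $k$, the *active* cells are the arrival cell and those with $u<k^2$. Let $n_e(s)$ be the number of uses of cell $e$ before slot $s$, and let $\mathcal E(x,a)$ be the set of cells used by action $a$ in state $x$.

At a slot $s$ of level $k$, define $\widehat P_a$ like $P_a$, but with the empirical distribution of each cell. An unused cell is given any fixed distribution with finite support. Put

$$b(x,a)=\sum_{e\in\mathcal E(x,a)}\frac{k}{\sqrt{n_e(s)\vee1}}.$$

**Definition 2.** A *plan* consists of a number $j\ge0$ and a function $g$ from states to $[0,k^5]$, with $g(0)=0$ and $g=k^5$ outside $\mathcal X_k$, such that

$$\min_a\big\{|x|+\widehat P_ag(x)-k^5b(x,a)\big\}\le j+g(x)\qquad\text{whenever }g(x)<k^5.\tag{4}$$

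The plans form a closed subset of a finite-dimensional space, and $g$ is bounded. One plan is $j=k^5$ with $g=k^5$ off the empty state. Hence a plan with least $j$ exists.

The algorithm computes such a plan at slot $0$. A plan computed at slot $s$ is replaced at the first slot $t$ at which the level changes or some active cell has $n_e(t)\ge2(n_e(s)\vee1)$. Data collection and replanning continue in both of the following phases.

**Blind OPR Routing and Scheduling Policy:**

- **Planned phase:** If no recovery is in progress and $g(X(t))<k_t^5$, take a minimizing action in (4). Such a slot is called *planned*.
- **Recovery phase:** If no recovery is in progress and $g(X(t))=k_t^5$, a recovery begins. It stops as soon as the state is $0$, and that slot is planned again.

During a recovery, no server idles while a task routed to it is waiting. With central queues, routing means attaching a server label to a task. A recovery consists of rounds $n=1,2,\dots$, each with two stages.

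1. *Sampling, for $2n$ slots.* Route every unrouted task uniformly at random. A free server starts an available type that it has started least often in this stage. At the end, estimate $\lambda_i$ from the arrivals of the stage. Estimate $1/\mu_{i,m}$ by the mean service time of the corresponding tasks started and completed in the stage, or by $1$ if there are none. Let $\widehat r$ minimize the largest estimated load.
2. *Draining, for $n(q+n)$ slots*, where $q$ is the number of tasks in the first slot of this stage. Route new tasks independently according to $\widehat r$.

**Remark.** Optimism and the doubling rule come from UCRL2 [11], the bound on the range of $g$ from REGAL [12], and direct optimization over $(j,g)$ from [13]. Learning in a finite set, with a stabilizing policy outside it, is the design of RL-QN [9]. There the stabilizing policy is given. Here it is learned during recovery, and $k^5$ is the price the planner pays for calling it.

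## 4 Throughput and Delay Optimality of the Blind OPR Algorithm

Section 4.1 collects the lemmas, and Section 4.2 derives the main theorem. Assumptions (1)–(3) are in force. States in the lemmas are possible states.

### 4.1 Preliminary Materials and Lemmas

The first two lemmas concern emptying the system.

**Lemma 1.** Start from $x$, with its waiting tasks assigned to servers in any way. Route new tasks independently by a matrix $r$ with $\max_m\rho_m(r)\le1-\varepsilon/2$, and let no server idle while it has a task. Then the hitting time $\tau$ of $0$ satisfies $P(\tau>n)\le Ce^{C|x|-cn}$.

**Lemma 2.** Given any history, a recovery that begins in state $x$ ends almost surely. The expected sum of $|X(t)|$ over its slots is at most $C(|x|+1)^2$.

The next two describe the informed problem.

**Lemma 3.** There are $J\in[0,C]$ and a function $h$ such that

$$J+h(x)=\min_a\{|x|+P_ah(x)\},\qquad\frac{|x|^2}{2M}\le h(x)\le C_1|x|^2.\tag{5}$$

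Fix a minimizing action $a^*(x)$ in (5).

**Lemma 4.** If $y$ can follow $x$ in one slot under some action, then $|h(y)-h(x)|\le C_2(|x|+1)$.

Lemma 4 allows $h$ to be flattened or steepened at an exponentially small loss. The flat version bounds every policy from below, and the steep version yields a plan.

**Lemma 5.** For each $k\ge1$ there are functions $g_k^-,g_k^+\ge0$, vanishing at $0$, such that

$$|x|+P_ag_k^-(x)-g_k^-(x)\ge J-Ce^{-k}\qquad\text{for all }x,a,\tag{6}$$

$$|x|+P_{a^*(x)}g_k^+(x)-g_k^+(x)\le J+Ce^{-k}\qquad\text{for all }x.\tag{7}$$

Moreover $g_k^-\le Ck^2$, and $g_k^+(x)\ge e^{c|x|-k-1}$ for $|x|\ge2M$.

The last two lemmas control learning.

**Lemma 6.** There are a constant $k_0$ and events $\mathcal G_k$ with $P(\mathcal G_k^c)\le Ce^{-k^2}$ such that the following holds. On $\mathcal G_k$, each plan $(j,g)$ computed at level $k\ge k_0$ satisfies $j\le J+Ce^{-k}$ and

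$$|\widehat P_ag(x)-P_ag(x)|\le k^5b(x,a)\qquad\text{for all }x\in\mathcal X_k\text{ and all }a.\tag{8}$$

**Lemma 7.** Let $K=k_T$, and let $b_t$ be the value of $b$ for the state and action of a planned slot $t$. The plan is replaced at most $3NMK^3$ times up to slot $T$, and

$$\sum_{t<T,\ t\text{ planned}}b_t\le9MK^2\sqrt{NT}.$$

### 4.2 Optimality Theorem and Proof

**Theorem 1.** Assume (1)–(3), and fix either queueing structure. Then $J^*<\infty$, and the following hold for all $T\ge1$, with $K=\lceil\log_2(T+2)\rceil$.

(a) Every policy, informed or not, has $E R(T)\ge-CK^2$, and $\liminf_TR(T)/T\ge0$ almost surely.

(b) Blind OPR has

$$E R(T)\le19\,M\sqrt{NT}\,K^7+C,$$

and $R(T)/T\to0$ almost surely and in $L^1$.

In particular, Blind OPR is throughput-optimal and delay-optimal.

**Proof:** *Part (a).* By (5) and $h\ge0$, the policy $a^*$ has $E\sum_{t<T}|X(t)|\le TJ$. For an arbitrary policy with actions $a_t$, sum (6) with $k=K$. Since $Te^{-K}\le1$ and $0\le g_K^-\le CK^2$,

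$$\sum_{t<T}|X(t)|-TJ\ \ge\ \sum_{t<T}\big[g_K^-(X(t+1))-P_{a_t}g_K^-(X(t))\big]-CK^2.$$

The sum on the right consists of martingale differences bounded by $CK^2$. Taking expectations gives $J=J^*$ and $E R(T)\ge-CK^2$. The variance of that sum gives

$$E\,R(T)^-\le CK^2\sqrt T,\tag{9}$$

where $R(T)^-$ is the negative part. Thus $E R(T)^-/T$ is summable along $T=n^4$, and $R(T)^-/T\to0$ almost surely along that sequence. The cumulative backlog is nondecreasing and $(n+1)^4/n^4\to1$, so the conclusion extends to all $T$.

*Part (b).* Let $g_t$ belong to the plan in force at slot $t$. In a planned slot, (4) and Lemma 6 give

$$|X(t)|-J^*\le g_t(X(t))-P_{a_t}g_t(X(t))+2k_t^5b_t+\xi_t,\tag{10}$$

with $\xi_t=Ce^{-k_t}$ if $k_t\ge k_0$ and $\mathcal G_{k_t}$ holds. Otherwise (10) holds with $\xi_t=2k_t^5$, because $|X(t)|\le k_t^2$ and $0\le g_t\le k_t^5$. At most $2^k$ slots have level $k$, so $\sum_tE\xi_t\le C$.

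The plan, the phase and the action are known in slot $t$. In expectation, $P_{a_t}g_t(X(t))$ may therefore be replaced by $g_t(X(t+1))$.

Let $G_t=g_t(X(t))$ in planned slots and $G_t=0$ otherwise. Let $I_t$ indicate that a recovery begins at $t$, and let $I'_t$ indicate that the plan is replaced at $t$. If $t$ is a recovery slot, then $G_t=G_{t+1}=0$, since recoveries end in state $0$. If $t$ is planned, then

$$g_t(X(t+1))\ge G_{t+1}+k_{t+1}^5(I_{t+1}-I'_{t+1}).$$

Indeed, equality holds when the plan is kept, and the right side is nonpositive when it is replaced. Telescoping from $G_0=0$ and using Lemma 7,

$$\sum_{t<T,\ t\text{ planned}}\big[g_t(X(t))-g_t(X(t+1))\big]\le3NMK^8-\sum_{t<T}k_t^5I_t.\tag{11}$$

A recovery that begins at $t$ follows a planned slot, so it starts with at most $k_t^2+\bar a$ tasks. By Lemma 2, its conditional expected cost is at most $C(k_t^2+\bar a+1)^2$. This is at most $k_t^5$ once $t$ exceeds a constant. Recovery slots therefore contribute at most $C+E\sum_{t<T}k_t^5I_t$ to $E R(T)$, and the last term of (11) cancels this sum.

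Combining (10), (11) and Lemma 7,

$$E R(T)\le18M\sqrt{NT}K^7+3NMK^8+C\le19M\sqrt{NT}K^7+C.$$

With (9), this gives $E|R(T)|=E R(T)+2E R(T)^-\le CK^7\sqrt T$. Convergence in $L^1$ follows, and the argument along $T=n^4$ gives almost sure convergence. ∎

**Remark.** Part (a) also covers informed policies designed for a known horizon $T$. The expected total delay of Blind OPR exceeds theirs by at most $20M\sqrt{NT}K^7+C$.

**Remark.** Stability is phrased in [1] as positive recurrence. Under Blind OPR, $X(t)$ is not a time-homogeneous Markov chain, and Theorem 1 concerns its time averages. We do not claim that $X(t)$ converges in distribution.

## 5 A Lower Bound on the Cost of Blindness

The standard two-point argument for bandits (see [16]) shows that the power of $T$ in Theorem 1 is optimal in the worst case.

**Theorem 2.** Let $N=1$ and $M=4$, with either queueing structure. For every blind policy and every $T\ge2$, some system satisfying (1)–(3) with $\bar s=2$, $\bar a=1$ and $p_0=\underline\lambda=\varepsilon=1/2$ has $E R(T)\ge\sqrt T/48-2$.

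**Proof:** Let $\delta=1/(12\sqrt T)$. In each slot $t\ge1$, one task arrives with probability $1/2$. Service takes one or two slots. It takes one slot with probability $1/2+\delta$ on a *fast* server and $1/2-\delta$ on a *slow* server. In system $+$, the fast servers are 1 and 2. In system $-$, they are 3 and 4.

An informed policy can use one fast server for even slots and the other for odd slots. No task then waits, so $J^*\le(3/2-\delta)/2$.

Under any policy, a task arriving in slot $t\le T-2$ is counted in slot $t$, and again in slot $t+1$ unless it has finished. Its expected contribution is thus at least $3/2-\delta$. It is at least $3/2+\delta$ unless the task starts at once on a fast server. Let $F_t$ be the event that a task arrives at $t$ and starts at once on server 1 or 2. Adding the bounds for the two systems,

$$E_+R(T)+E_-R(T)\ge2\delta\sum_{t=1}^{T-2}\Big[\tfrac12-P_+(F_t)+P_-(F_t)\Big]-3.$$

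The two laws of the history differ only through at most $T$ Bernoulli outcomes. Each has Kullback–Leibler divergence $2\delta\ln\frac{1+2\delta}{1-2\delta}\le16\delta^2$. The chain rule and Pinsker's inequality give

$$|P_+(F_t)-P_-(F_t)|\le\sqrt{8\delta^2T}\le\tfrac14.$$

One of the two expected regrets is therefore at least $\delta(T-2)/4-3/2\ge\sqrt T/48-2$. ∎

## 6 Related Work

Besides [1], [7], [8], several works measure regret against a prescribed rule with known rates. Examples are the c-$\mu$-rule [17], optimal random routing [18] and shortest expected delay routing [19]. These rules are not delay-optimal in a general affinity system. For a single queue that chooses among channels, the best rule is explicit, and bounded cumulative regret is achievable [20], [21].

The closest results come from reinforcement learning. Liu, Xie and Modiano [9] get arbitrarily close to the optimal mean backlog, given a stabilizing policy. Wang, Zhang and Ying [22] guard a learned policy with back-pressure, which uses the service rates. Adler and Subramanian [10] prove $\widetilde O(\sqrt T)$ Bayesian regret on countable state spaces, given a prior and ergodicity conditions over the parameter class.

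Theorem 1 holds for each individual system satisfying (1)–(3), with no prior, stabilizing policy or known bound on the load. The regularity it needs from the optimal policy is proved in Lemmas 3–5. To our knowledge, it is the first result of this kind for affinity scheduling. It does not replace the transient bounds of [8] or the tail bounds and nonstationary results of [7].

## 7 Conclusion and Future Work

Under (1)–(3), one blind algorithm attains the minimum long-run mean delay of affinity scheduling, with regret that is optimal in $T$ up to logarithmic factors. The result concerns the information needed for optimality. The set $\mathcal X_{k_t}$ is polylogarithmic in $t$ but exponential in the size of the system, and neither the additive constant nor the power of the logarithm has been optimized. It remains to find the best joint dependence on $T$ and $\varepsilon$, and to treat heavy-tailed service times.

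## Appendix

Two facts are used repeatedly. By (1), residual service times have geometric tails, uniformly in the age. Also, at most $M$ tasks finish per slot, so a period of $\tau$ slots that leads to state $0$ has total cost at most $M\tau^2$.

### A.1 Proof of Lemma 1

We use an exponential Lyapunov function, as in [15]. Draw each task's service time when it is assigned to a server, without showing it to the policy. Let $W_m(t)$ be the remaining work at server $m$ after routing. Then

$$W_m(t+1)=(W_m(t)-1)^++Y_m(t+1),$$

where the vectors $Y(t)$ are i.i.d. and $E Y_m\le1-\varepsilon/2$. Also $X(t)=0$ exactly when $W(t)=0$.

By (1) and (2), $E e^{Y_m/(2\bar s)}\le C$. Taylor expansion then gives a constant $\theta\in(0,1/(2\bar s)]$ with $E e^{\theta(Y_m-1)}\le1-\eta$, where $\eta=\theta\varepsilon/4$. Hence $\Phi=\sum_me^{\theta W_m}$ has one-step drift at most $-\eta\Phi+3M$.

Let $w=\max_mW_m$ and $\alpha=p_0/2$. If $w\ge1$, then $w$ falls by one with probability at least $p_0$, so the expected next value of $\alpha^w$ is at least $2\alpha^w$. Put

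$$w_0=\theta^{-1}\ln(6M/\eta),\qquad H=3M\alpha^{-w_0},\qquad\Psi=\Phi+H(1-\alpha^w).$$

For $w\ge1$, the drift of $\Psi$ is at most $-\eta\Phi+3M-H\alpha^w$. If $w\le w_0$, then $H\alpha^w\ge3M$. If $w>w_0$, then $\eta\Phi\ge6M$. In both cases the drift is at most $-\eta\Phi/2$, which is at most $-c\Psi$ because $1\le\Psi\le(1+H)\Phi$.

Therefore $P(\tau>n)\le(1-c)^nE\Psi(0)$. Each $W_m(0)$ is a sum of at most $|x|$ independent full or residual service times, so $E\Psi(0)\le Ce^{C|x|}$. ∎

### A.2 Proof of Lemma 2

Condition on the history at the start of round $n$, and imagine the round run in full. Call an event *likely* if its conditional probability is at least $1-Ce^{-cn}$. By enlarging $C$, we may assume that $n$ exceeds any fixed constant. Put

$$\gamma=\min\{\underline\lambda/(4M),\ 1/(8N\bar s)\}.$$

Fix $(i,m)$. It is likely that at least $2\gamma n$ type-$i$ tasks are routed to $m$ in the first $n$ sampling slots. Divide the last $n$ sampling slots into windows of length $\bar s$. By (1), each full window contains a completion or an idle slot of server $m$ with conditional probability at least $1/2$. By Azuma's inequality, it is likely that at least $n/(4\bar s)$ windows do.

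Suppose both events occur, but server $m$ starts fewer than $\gamma n$ type-$i$ tasks in the stage. Type $i$ is then available throughout the last $n$ slots. The server never idles in those slots, so it starts at least $n/(4\bar s)-1$ tasks there. Each of these has a type previously started fewer than $\gamma n$ times in the stage, so there are at most $N(\gamma n+1)$ of them. For large $n$, this is a contradiction.

It is therefore likely that each pair $(i,m)$ yields between $\gamma n-1$ and $2n$ completed samples. These samples form an initial segment of an i.i.d. sequence with geometric tails. Apply Chernoff bounds, with a union bound over the segment length, and Hoeffding's inequality for the arrivals. It is then likely that every $\rho_m(r)$ is estimated within $\varepsilon/4$, uniformly in $r$. In that case $\max_m\rho_m(\widehat r)\le1-\varepsilon/2$.

By Lemma 1, draining then fails with probability at most $Ce^{Cq-cn(q+n)}\le Ce^{-cn}$. So round $n$ fails to empty the system with conditional probability at most $Ce^{-cn}$, whatever the backlog.

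A round $n$ that starts with $z$ tasks lasts at most $Cn^2(z+1)$ slots and multiplies $z+1$ by at most $Cn^2$. A recovery that stops in round $n$ thus has length $\tau\le(|x|+1)C^n(n!)^2$. Consequently

$$E\tau^2\le(|x|+1)^2\sum_{n\ge1}C^n(n!)^4e^{-cn(n-1)/2}\le C(|x|+1)^2.$$

The cost of the recovery is at most $M\tau^2$. ∎

### A.3 Proof of Lemma 3

We use the vanishing discount method [14]. For $\beta\in(0,1)$, let $v_\beta(x)$ be the infimum of $E_x\sum_t\beta^t|X(t)|$ over informed policies. It is finite because arrivals are bounded. For a countable-state problem with nonnegative costs and finite action sets, the Bellman equation

$$v_\beta(x)=\min_a\{|x|+\beta P_av_\beta(x)\}$$

holds [14]. With $h_\beta=v_\beta-v_\beta(0)$, it reads

$$(1-\beta)v_\beta(0)+h_\beta(x)=\min_a\{|x|+\beta P_ah_\beta(x)\}.\tag{12}$$

From $x\ne0$, one may follow the policy of Lemma 1 until the system empties. Thus $h_\beta(x)\le M\,E\tau^2\le C_1|x|^2$.

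For the lower bound, take any policy from $x$. Starting from $0$, an informed policy can imitate it by treating the tasks of $x$ as *imaginary*. It simulates their service times, leaves a server idle while that server holds an imaginary task, and treats real tasks as the imitated policy does. At least $(|x|-Mt)^+$ imaginary tasks remain in slot $t$, and they cost nothing. Hence

$$h_\beta(x)\ge\sum_{t\ge0}\beta^t(|x|-Mt)^+.$$

Equation (12) at $x=0$ gives $0\le(1-\beta)v_\beta(0)\le C_1\bar a^2$. By a diagonal argument, there is a sequence $\beta\uparrow1$ along which $(1-\beta)v_\beta(0)\to J$ and $h_\beta\to h$ pointwise. Each state has finitely many actions and successors, so (12) passes to the limit. Finally, $\sum_{t\ge0}(|x|-Mt)^+\ge|x|^2/(2M)$. ∎

### A.4 Proof of Lemma 4

In one slot, the vector of waiting counts changes by at most $d=3\bar a+M$ in $\ell_1$ norm. Let $x$ and $y$ be any states whose waiting counts differ by at most $d$, so that $|x|$ and $|y|$ differ by at most $d+M$. By symmetry, it suffices to prove $h(y)\le h(x)+C(|x|+1)$.

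*Step 1: the optimal chain reaches a bounded backlog in linear time.* Let $(x_t)$ follow $a^*$ from $x$, and let $\sigma$ be the first $t$ with $|x_t|\le2J$. By (5), for every $n$,

$$E\sum_{t<\sigma\wedge n}(|x_t|-J)\le h(x).\tag{13}$$

If $|z|>2J$, then Jensen's inequality and (5) give

$$P_{a^*(z)}\sqrt h\,(z)\le\sqrt{h(z)-|z|/2}\le\sqrt{h(z)}-\frac1{4\sqrt{C_1}}.$$

Hence $E\sigma\le4C_1|x|$.

By (13), $\sum_nE[|x_n|;\sigma>n]\le2h(x)$. A summable nonnegative sequence $(u_n)$ has $\liminf_nnu_n=0$. Since $|x_n|\le|x|+\bar an$, it follows that

$$\liminf_nE\big[|x_n|^2;\sigma>n\big]=0.\tag{14}$$

*Step 2: from $y$, imitate this chain after a pause.* Start no task until the first slot $\nu\ge0$ in which all servers are free. By (1), $\nu$ has a uniformly geometric tail.

In each queue, other than the queues of unrouted tasks under immediate routing, match as many waiting tasks of $x$ as possible with waiting tasks of $y$. Set aside the other waiting tasks of $y$ and all arrivals in slots $1,\dots,\nu$. These tasks are not started, and they are routed to server 1 if routing is required. Their number is $L\le d+\bar a(\nu+1)$, so $E L^2\le C$.

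From slot $\nu$ on, imitate $a^*$ from $x$ as in A.3. The matched tasks and later arrivals are real. All other tasks of $x$, including those in service, are imaginary. Given the history up to $\nu$, the imitated process has the law of $(x_t)$, so it is independent of $(\nu,L)$. The real process $(y_t)$ satisfies $|y_{\nu+t}|\le|x_t|+L$.

*Step 3: compare the costs.* By (5), $h(y_t)+\sum_{s<t}(|y_s|-J)$ is a submartingale. It is bounded in absolute value by a polynomial in $t$, so it may be stopped at $\nu+(\sigma\wedge n)$. Using (13),

$$h(y)\le E\big[\nu(|y|+\bar a\nu)\big]+h(x)+E L\cdot E\sigma+C_1E\big(|x_{\sigma\wedge n}|+L\big)^2.$$

The first and third terms are at most $C(|x|+1)$. The last is at most

$$2C_1\big(4J^2+E[|x_n|^2;\sigma>n]+E L^2\big).$$

Take the limit inferior in $n$ and apply (14). ∎

### A.5 Proof of Lemma 5

By Lemma 4 and the lower bound in (5), a constant $\Delta$ bounds $|\sqrt{h(y)}-\sqrt{h(x)}|$ whenever $y$ can follow $x$. Choose $\kappa\in(0,1]$ with $(e^{\kappa\Delta}-1)C_2\le1/2$. Define

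$$\psi^+(v)=e^{\kappa\sqrt v-k},\qquad\psi^-(v)=\min\{1,\psi^+(v)\},\qquad g_k^\pm(x)=\int_0^{h(x)}\big(1\pm\psi^\pm(v)\big)\,dv.$$

Fix a sign and a state $x$, and write $\psi=\psi^\pm(h(x))$. For a successor $y$ and any $v$ between $h(x)$ and $h(y)$, we have $|\psi^\pm(v)-\psi|\le(e^{\kappa\Delta}-1)\psi$. Lemma 4 then gives

$$\big|g_k^\pm(y)-g_k^\pm(x)-(1\pm\psi)(h(y)-h(x))\big|\le\tfrac12\psi\,(|x|+1).$$

By (5), $P_ah(x)-h(x)\ge J-|x|$, with equality for $a^*(x)$. Since $1\pm\psi\ge0$, averaging over $y$ yields, for the respective signs,

$$|x|-J+P_ag_k^-(x)-g_k^-(x)\ge\tfrac12\psi\,(|x|-2J-1),$$

$$|x|-J+P_{a^*(x)}g_k^+(x)-g_k^+(x)\le-\tfrac12\psi\,(|x|-2J-1).$$

If $|x|\ge2J+1$, these imply (6) and (7) directly. Otherwise $h(x)\le C$, so $\psi\le Ce^{-k}$, and (6) and (7) follow again.

The integrand of $g_k^-$ lies in $[0,1]$ and vanishes for $v\ge(k/\kappa)^2$, so $g_k^-\le(k/\kappa)^2$. If $|x|\ge2M$, then $h(x)\ge1$. Integrating over $[h(x)-1,h(x)]$ gives

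$$g_k^+(x)\ge\exp\big(\kappa|x|/\sqrt{2M}-1-k\big).\qquad∎$$

### A.6 Proof of Lemma 6

Generate the successive outcomes of each cell from its own i.i.d. sequence, ignoring cells of impossible ages. Let $\mathcal G_k$ be the following event: for every active cell and every $1\le n\le2^k$, the empirical law of the first $n$ outcomes is within $k/\sqrt n$ of the true law in total variation.

A cell has at most $(\bar a+1)^N$ outcomes. Hoeffding's inequality, applied to every set of outcomes, gives

$$P(\mathcal G_k^c)\le Ck^22^ke^{-2k^2}\le Ce^{-k^2}.$$

The next state is a function of independent outcomes of the cells in $\mathcal E(x,a)$, and total variation is subadditive over products. An unused cell contributes $k\ge1$ to $b$. So on $\mathcal G_k$, inequality (8) holds for every function with values in $[0,k^5]$.

It remains to exhibit a plan with $j\le J+Ce^{-k}$. For a possible state $x$, whose busy servers have types $i_m$ and ages $u_m$, put

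$$Z(x)=\sum_{m\text{ busy}}P\big(S_{i_m,m}>k^2\mid S_{i_m,m}>u_m\big).$$

The term of a task already in service does not increase in expectation. A newly started task adds at most $2^{-\lfloor k^2/\bar s\rfloor}$ in expectation. Hence, for every action,

$$k^5\big(P_aZ(x)-Z(x)\big)\le Mk^52^{-\lfloor k^2/\bar s\rfloor}\le Ce^{-k}.\tag{15}$$

Define $g=\min\{k^5,\ g_k^++k^5Z\}$ on possible states, and $g=k^5$ on all others. Then $g(0)=0$. If some age is at least $k^2$, then $Z\ge1$. If $|x|>k^2$ and $k\ge k_0$, with $k_0$ large enough, then $g_k^+(x)\ge e^{ck^2-k-1}\ge k^5$. Thus $g=k^5$ outside $\mathcal X_k$.

If $g(x)<k^5$, then $g(x)=g_k^+(x)+k^5Z(x)$. By (7) and (15),

$$|x|+P_{a^*(x)}g(x)\le J+Ce^{-k}+g(x).$$

By (8), the pair $(J+Ce^{-k},g)$ satisfies (4) on $\mathcal G_k$. The algorithm chooses a plan with least $j$, which proves the lemma. ∎

### A.7 Proof of Lemma 7

At most $NMK^2+1\le2NMK^2$ cells are active up to slot $T$. Each triggers at most $K$ replacements, because its count at least doubles between its triggers. The level changes fewer than $K$ times. This gives the first bound.

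If the plan at slot $t$ was computed at slot $s$, then $n_e(t)\vee1\le2(n_e(s)\vee1)$ for every active cell. Planned slots use only active cells. A cell $e$ therefore contributes at most

$$\sqrt2K\sum_{n<n_e(T)}(n\vee1)^{-1/2}\le3\sqrt2K\sqrt{n_e(T)}$$

to the sum of the $b_t$. Since $\sum_en_e(T)\le2MT$, the Cauchy–Schwarz inequality bounds that sum by

$$3\sqrt2K\sqrt{2NMK^2\cdot2MT}\le9MK^2\sqrt{NT}.\qquad∎$$
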